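# From agnostic reinforcement learning back to KWIK learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A model learner that "knows what it knows" (KWIK) can be turned into a reinforcement learning agent that makes few mistakes, even when its hypothesis class only approximates the environment. We prove a converse. The unknown part of the environment is a *mechanism*, which maps countably many inputs to distributions over countably many outcomes, and a known *task* determines when it is called. For given $\epsilon$ and $B$ we construct a two-action task with the following property. Suppose an agent makes at most $B$ $\epsilon$-mistakes in it, with high probability, for every mechanism in a class and every sufficiently small perturbation of the task's transitions. Then the agent yields a KWIK learner for that class which, at fixed confidence, passes $O(B)$ times. The class is arbitrary and the agent is used as a black box.

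The learner's total variation error is $O(\epsilon)$ if the agent is deterministic. For a randomized agent it is $O(\epsilon\log B)$ once the horizon is of order $\log B$, and $\epsilon\exp(O(\sqrt{\log B}))$ at any fixed discount factor. We show that both losses are necessary, up to the implied constants, even for agents that handle every normalized task.

**Keywords:** KWIK learning, agnostic learning, reinforcement learning, PAC-MDP, reductions

## 1. Introduction

A KWIK learner (Li et al., 2011) answers each input with an accurate prediction or with "I don't know". Its inputs are adversarial, and the number of times it passes must be bounded. The KWIK-Rmax construction converts such a learner into an agent that is near-optimal at all but a bounded number of time steps. Szita and Szepesvári (2011) extended the construction to the agnostic case. There the truth is only within distance $D$ of the hypothesis class, and predictions may err by $rD+\epsilon$, where $r$ is the *competitiveness factor*.

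They also found that agnostic KWIK learning can be exponentially slow for simple classes. They closed by noting that such results do not rule out efficient agnostic reinforcement learning, since an agent need not be built from a KWIK learner.

This paper determines how much an agent can gain by being built in some other way. We show that an efficient agent for one family of tasks, which tolerates small errors in the transitions, can be converted into an efficient KWIK learner. The conversion increases the competitiveness factor. For classes with size parameter $n$, at constant slack and confidence, the worst-case increase is as follows.

| Agents | Increase in the factor |
|---|---|
| Deterministic | $O(1)$ |
| Randomized, efficient for all discount factors | $\Theta(\log n)$ |
| Randomized, efficient for one fixed discount factor | $\exp(\Theta(\sqrt{\log n}))$ |

The lower bounds in the last two rows apply to every possible conversion.

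### 1.1. Motivation

KWIK learning appears to demand much more than reinforcement learning does.

- An agent may be wrong many times, while a KWIK learner may never be wrong.
- An agent need not know when it is wrong, and need not keep a model.
- An agent faces a Markov process, while a KWIK learner faces an adversary.

If these demands were only a convenience of the analysis, KWIK lower bounds would say little about reinforcement learning. Our result shows that an agent with a bounded number of mistakes already meets them, up to the losses in the table. Approximation error is what makes the adversary unavoidable: an arbitrarily small error in the transitions is enough to present the agent with any sequence of questions.

Some freedom in the choice of task is necessary for a converse, since an agent whose rewards are all zero need not learn anything. We therefore separate the unknown mechanism from the task that uses it. KWIK-Rmax works for every task, and our converse needs just one.

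The closest earlier results concern bandits and prediction. Foster et al. (2021) showed that a weak form of the eluder dimension is necessary for logarithmic regret in realizable contextual bandits with adversarial contexts. Abernethy et al. (2013) reduced large bandit problems to KWIK learning. Helmbold et al. (2000) studied learning when feedback requires taking a risky action. Richens and Everitt (2024) extracted causal models from policies that are already near-optimal under distribution shifts. We instead extract a model, together with the set on which it can be trusted, from an agent that is still learning. Our method, reading beliefs from the bets that are accepted and refused, goes back to de Finetti (1937) and Walley (1991).

### 1.2. The organization of the paper

Section 2 gives the definitions and the KWIK-Rmax guarantee. Section 3 contains the main result, the converse, and its consequences. Section 4 shows that its losses are necessary. Section 5 discusses the scope of the results. The main theorem is proved in the text, and the other proofs are in the Appendix.

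## 2. Mechanisms, tasks and agents

### 2.1. KWIK learning

Let $\mathcal X$ and $\mathcal Y$ be countable sets of inputs and outcomes. A *mechanism* $g$ assigns a distribution $g(x)$ over $\mathcal Y$ to each $x\in\mathcal X$. We write $g(E|x)$ for the probability of $E\subseteq\mathcal Y$, and we use the distance $\|p-p'\|=\sup_E|p(E)-p'(E)|$. For a hypothesis class $\mathcal H$ of mechanisms, let
$$\mathcal G_D(\mathcal H)=\{g:\ \sup_x\|g(x)-f(x)\|\le D\text{ for some }f\in\mathcal H\}.$$

A learner holds a *model* $\hat g$, which assigns to each input a distribution or the symbol $\perp$. An adversary, who knows $g$ and the whole past, presents inputs one at a time. When $\hat g(x)=\perp$, the learner *passes*. It then receives a fresh sample $y\sim g(x)$ and may change its model, possibly at random.

**Definition 2.1** *A learner is a $(\Delta,\delta)$ KWIK learner for a class $\mathcal G$ with bound $m$ if the following holds with probability at least $1-\delta$, for every $g\in\mathcal G$ and every adversary. It passes at most $m$ times, and every model it holds satisfies $\|\hat g(x)-g(x)\|\le\Delta$ wherever $\hat g(x)\neq\perp$.*

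We require accuracy at all inputs because a planner consults the model at inputs that have not been visited. Our lower bounds hold even if accuracy is required only at the inputs presented.

### 2.2. Reinforcement learning

A *task* has a countable state set $S$, a start state, a finite action set $A$ and a discount factor $0<\gamma<1$. Each state-action pair either *calls* a specified input $x$, producing an outcome $y\sim g(x)$, or makes no call, producing $y=\emptyset$. The reward is $R(s,a,y)\in[-1,1]$, and the next state has law $P(\cdot|s,a,y)$. An entirely unknown transition function is the special case $\mathcal X=S\times A$, $\mathcal Y=S$.

An *$\eta$-perturbation* is a kernel $P'$ with $\|P'(\cdot|s,a,y)-P(\cdot|s,a,y)\|\le\eta$ for all $s,a,y$. A task, a mechanism and a perturbation determine an MDP $M$, with optimal value function $V^*$.

An *agent* $\mathcal A$ maps histories of states, actions and outcomes to distributions over actions. It may depend on the task, but not on $g$ or $P'$. Let $\mathcal F_t$ be the history up to and including $s_t$, and let
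$$V_t^{\mathcal A}=\mathbb E\Big[\sum_{j\ge0}\gamma^jR_{t+j}\,\Big|\,\mathcal F_t\Big].$$
As in Kakade (2003) and Szita and Szepesvári (2011), step $t$ is an *$\epsilon$-mistake* if $V_t^{\mathcal A}<V^*(s_t)-\epsilon$.

**Definition 2.2** *Given a task and an integer $B$, an $(\epsilon,\delta,B)$-agent for $(\mathcal G,\eta)$ is an agent that makes at most $B$ $\epsilon$-mistakes with probability at least $1-\delta$, for every $g\in\mathcal G$ and every $\eta$-perturbation.*

To compare competitiveness factors we need a common scale. Let $\ell\ge1$. A task is *$(\eta,\ell)$-normalized* if, for every mechanism, $\eta$-perturbation, policy and initial state, the value lies in $[-1,1]$ and the expected discounted number of calls is at most $\ell$. Every task with $|R|\le1-\gamma$ is normalized with $\ell=1/(1-\gamma)$.

The next result is Theorem 5.6 of Szita and Szepesvári (2011), adapted to this scale.

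**Theorem 2.3 (KWIK-Rmax)** *Let $0<\epsilon,\delta<1$. Suppose $\mathcal G$ has a $(\Delta,\epsilon\delta/24)$ KWIK learner with bound $m\ge1$. Then every $(\eta,\ell)$-normalized task has an $(8\omega+\epsilon,\delta,B)$-agent for $(\mathcal G,\eta)$, where*
$$\omega=\ell\Delta+\frac{\eta}{1-\gamma},\qquad B=\Big\lceil\frac{24m}{\epsilon(1-\gamma)}\Big\rceil\Big\lceil\log_2\frac2\delta\Big\rceil .$$

**Definition 2.4** *Let $(\mathcal H_n)$ be a sequence of hypothesis classes. Below, $D,\eta\ge0$, $\ell\ge1$ and $0<\epsilon,\delta\le1/2$ are arbitrary.*

*(a) The sequence admits efficient KWIK learners with factor $r$ if $\mathcal G_D(\mathcal H_n)$ has an $(rD+\epsilon,\delta)$ KWIK learner with bound $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$.*

*(b) It admits efficient agents with factor $\rho$ for a family of tasks if every $(\eta,\ell)$-normalized task in the family has a*
$$\Big(\rho\big(\ell D+\tfrac{\eta}{1-\gamma}\big)+\epsilon,\ \delta,\ B\Big)\text{-agent}$$
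*for $(\mathcal G_D(\mathcal H_n),\eta)$, with $B=\mathrm{poly}(n,|A|,1/(1-\gamma),1/\epsilon,\log(1/\delta))$.*

Factors are at least one. They may depend on $n$, and we indicate when $r$ also depends on $\epsilon$ and $\delta$. By Theorem 2.3, learners with factor $r$ give agents with factor $8r$ for all tasks.

## 3. From agents to KWIK learners

### 3.1. The toll road

The natural way to learn what an agent believes about $g(x)$ is to offer it bets on the outcome. If it keeps refusing a bet, the bet cannot be very profitable. If it accepts two opposite bets at inconsistent prices, one of them loses money.

This does not suffice for randomized agents. An agent can accept a losing bet with probability of order $\epsilon$ without making an $\epsilon$-mistake, and so it can collect samples for free. We therefore make it pay several tolls, one at a time, before it can place the bet.

For $K\ge2$ and $0<\gamma\le1$, define
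$$\Lambda_\gamma(K)=\min_{k=1,2,\dots}\ k\,K^{1/k}\,\gamma^{-(k-1)/2}. \tag{1}$$
This quantity is nonincreasing in $\gamma$. In the Appendix we check that
$$\begin{aligned}
&e\ln K\le\Lambda_\gamma(K)\le K,\\
&\Lambda_\gamma(K)\le4\lceil\ln K\rceil &&\text{if }\gamma\ge1-1/(2\lceil\ln K\rceil),\\
&\ln\Lambda_\gamma(K)=(1+o(1))\sqrt{2\ln K\,\ln(1/\gamma)} &&\text{for fixed }\gamma<1,\ K\to\infty .
\end{aligned}\tag{2}$$

Fix $\gamma<1$ and $K$, and write $\Lambda=\Lambda_\gamma(K)$. Let $k$ attain the minimum in (1), and put $b_i=K^{1/k}\gamma^{\,i-(k-1)/2}$ for $0\le i<k$. Then, as also checked in the Appendix,
$$\prod_i b_i=K,\qquad\sum_i\gamma^{-i}b_i=\Lambda,\qquad\gamma^{-(k-1)}\le\Lambda. \tag{3}$$

Let $0<\epsilon\le1/(40\Lambda)$. An *offer* is a triple $(x,E,z)$, where $x$ is an input, $E$ is a finite or cofinite subset of $\mathcal Y$, and the price $z\in[0,1]$ is a multiple of $\epsilon$. Its *margin* is $g(E|x)-z$.

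The *toll road* with parameters $(\gamma,K,\epsilon)$ has two actions, **go** and **leave**. The agent's position is either *home* or one of the gates $k-1,\dots,0$ of some offer. The state consists of the position and a log of all earlier positions, actions and outcomes. The agent starts at home with an empty log.

- At home, both actions give reward $0$ and stay at home.
- At a gate, **leave** gives reward $0$ and returns home.
- At gate $i$, **go** costs a toll of $\frac32\epsilon b_i$. If $i>0$, it leads to gate $i-1$.
- At gate $0$ of $(x,E,z)$, **go** also calls $x$, pays $(\mathbb I\{y\in E\}-z)/4$, and returns home.

No other step makes a call. A *trip* starts at the first gate, $k-1$, and ends at home. It is *completed* if the call is made. Without a perturbation, the agent never leaves home.

The absolute rewards of a trip sum to at most $\frac32\epsilon\Lambda+\frac14\le\frac12$. Under an $\eta$-perturbation, each step departs from the rules above with probability at most $\eta$. Between departures there is at most one call, and the absolute rewards sum to at most $1/2$. Hence the toll road is $(\eta,2)$-normalized whenever $\eta\le1-\gamma$.

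### 3.2. The converse theorem

Fix an agent $\mathcal A$ for the toll road and some $\eta>0$. Let $h$ be a history ending at home. A *session* of an offer $o$ from $h$ repeats the following up to $B+1$ times, stopping as soon as a trip is completed.

1. Keep the agent at home. At each step, with probability $\eta$, move it to the first gate of $o$.
2. Let the agent act until it is home again.

Let $\sigma(h,o)$ be the probability that the session ends with a completed trip. No call is made before that moment, so $\sigma(h,o)$ does not depend on $g$. We say that $o$ is *refused* at $h$ if $\sigma(h,o)\le1/4$. Put $\kappa=18\Lambda\epsilon$.

**Algorithm 1** The Betting Learner

> **initialize:** Let $h$ consist of the start state.
>
> **predict**$(x)$: Let $C$ be the set of distributions $p$ with $p(E)\le z+\kappa$ for every offer $(x,E,z)$ refused at $h$. If $C$ has diameter more than $40\Lambda\epsilon$, return $\perp$. Otherwise return a member of $C$, or any distribution if $C$ is empty.
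>
> **learn**$(x,y)$: Find offers $(x,E,z)$ and $(x,E^c,z')$, neither refused at $h$, with $z+z'>1$. Choose one by a fair coin. Simulate a session of it from $h$, using $y$ as the outcome if a trip is completed. Replace $h$ by the resulting history.

**Theorem 3.1** *Let $\mathcal G$ be any class of mechanisms. Let $0<\gamma<1$, $K\ge2$, $\Lambda=\Lambda_\gamma(K)$, $0<\epsilon\le1/(40\Lambda)$ and $0<\eta\le(1-\gamma)\epsilon$. Let $\mathcal A$ be an $(\epsilon,\delta,B)$-agent for $(\mathcal G,\eta)$ on the toll road with parameters $(\gamma,K,\epsilon)$. Assume that $K\ge16(B+1)$, or that $\mathcal A$ is deterministic. Then the Betting Learner is a $(40\Lambda\epsilon,\,4\delta)$ KWIK learner for $\mathcal G$ with bound*
$$m=\lceil64B+256\ln(1/\delta)\rceil .$$

The perturbation size $\eta$ may be arbitrarily small, and it affects neither the accuracy nor the bound.

The proof uses two lemmas. Fix $g\in\mathcal G$. Call an offer *bad* if its margin is at most $0$, and *good* if its margin exceeds $\kappa$. A step is *flagged* in either of two cases:

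- the agent is at gate $i$ of a bad offer, and its probability of **go** exceeds $1/b_i$;
- the agent is at the first gate of a good offer, and its probability of completing the trip is at most $1/2$.

An *experiment* runs sessions one after another, drawing outcomes from $g$. It may choose each offer, or decide to stop, using $g$, the whole past and private randomness. If it stops, it keeps the agent at home forever.

**Lemma 3.2** *In any experiment, the probability of more than $B$ flagged steps is at most $\delta$.*

**Proof** We first show that the experiment can be replaced by an MDP. The state determines the entire history. For each triple $(s,a,y)$ that has positive probability in the experiment, let $P'(\cdot|s,a,y)$ be the conditional law of the next state. Elsewhere let $P'=P$.

Given everything that has happened, including the private randomness, the agent leaves home with probability at most $\eta$. The same is then true given only the history. So $P'$ is an $\eta$-perturbation, which differs from $P$ only by starting trips from home. In the same way, given the history, actions have the law prescribed by $\mathcal A$ and outcomes have the law prescribed by $g$. By induction on time, the history has the same law as in the MDP determined by $g$ and $P'$.

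It remains to show that every flagged step is an $\epsilon$-mistake in this MDP. At any time, the trips that have not yet started contribute at most $\frac12\sum_{j\ge1}\gamma^j\eta\le\epsilon/2$ to $V_t^{\mathcal A}$.

Consider a flagged step at a bad offer. The expected toll at this gate exceeds $3\epsilon/2$, and every other payment on the trip has nonpositive mean. Thus $V_t^{\mathcal A}<-\epsilon$. Always leaving earns $0$, so $V^*(s_t)\ge0$ and the step is a mistake.

Consider a flagged step at a good offer with margin $v$. By (3), the value of completing the trip is
$$w=\gamma^{k-1}\Big(\frac v4-\frac32\epsilon\sum_i\gamma^{-i}b_i\Big)>3\epsilon\Lambda\gamma^{k-1}\ge3\epsilon .$$
Completing this trip and leaving ever after shows that $V^*(s_t)\ge w$. An incomplete trip earns at most $0$, so $V_t^{\mathcal A}\le w/2+\epsilon/2$. The difference is at least $w/2-\epsilon/2>\epsilon$. ■

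**Lemma 3.3** *Consider a session of $o$ from $h$.*

*(a) If $o$ is good and $\sigma(h,o)\le1/4$, then with probability at least $1/2$ the session contains $B+1$ flagged steps.*

*(b) If $o$ is bad and $\sigma(h,o)\ge1/8$, then with probability at least $1/16$ it contains a flagged step.*

**Proof** (a) Call a trip *eager* if its completion probability, given the history at its start, exceeds $1/2$. Consider the first trip that is eager or completed, if there is one. Given that this trip is eager, it is completed with probability at least $1/2$. If it is not eager, it is completed by definition. So such a trip exists with probability at most $2\sigma(h,o)\le1/2$. Otherwise all $B+1$ trips take place, and the first step of each is flagged.

(b) To complete a trip without a flagged step, the agent must choose **go** at every gate $i$ while assigning it probability at most $1/b_i$. Given the history at the start of the trip, this has probability at most $\prod_ib_i^{-1}=1/K$. If $K\ge16(B+1)$, it happens during the session with probability at most $1/16$. If $\mathcal A$ is deterministic it never happens, because some $b_i$ exceeds $1$. Subtracting from $\sigma(h,o)\ge1/8$ gives the claim. ■

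**Proof of Theorem 3.1**

*The update is well defined.* If the learner passes, there are $p,p'\in C$ and a finite set $E$ with $p(E)-p'(E)>40\Lambda\epsilon\ge2\kappa+2\epsilon$. In particular, $p(E)$ and $p'(E^c)$ both exceed $\kappa$. Let $z$ and $z'$ be the largest prices strictly below $p(E)-\kappa$ and $p'(E^c)-\kappa$, respectively. Since $p,p'\in C$, neither $(x,E,z)$ nor $(x,E^c,z')$ is refused. Moreover,
$$z+z'\ge1+p(E)-p'(E)-2\kappa-2\epsilon>1 .$$

*The learner conducts an experiment.* Fix an adversary. The learner does not use the sample $y$ until a trip is completed. We may therefore regard $y$ as drawn at that moment, or as private randomness drawn after the session if no trip is completed. Everything the adversary does between passes is part of the choice of the next offer. If there is no further pass, the experiment stops.

*The predictions are accurate.* Call $h$ *unsafe* if some good offer $o$ has $\sigma(h,o)\le1/4$. If $h$ is safe, then $g(x)\in C$ for every $x$, and so every prediction has error at most $40\Lambda\epsilon$.

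Consider a second experiment. It agrees with the first until the stored history is unsafe, then runs one session of such an offer $o$, and stops. By Lemma 3.3(a), that session has more than $B$ flagged steps with probability at least $1/2$. By Lemma 3.2, the probability that the learner ever stores an unsafe history is at most $2\delta$.

*The passes are few.* The margins of the two offers in an update sum to $1-z-z'<0$, so at least one offer is bad. Neither is refused. By Lemma 3.3(b), each pass produces a flagged step with conditional probability at least $1/32$.

Let $X_j$ indicate that the $j$th pass produces a flagged step, with $X_j=1$ if there is no $j$th pass. Then $\sum_{j\le m}X_j$ stochastically dominates a binomial variable with mean $m/32\ge2B+8\ln(1/\delta)$. By the Chernoff bound, it exceeds $B$ with probability at least $1-\delta$. Together with Lemma 3.2, this shows that the learner passes $m$ times with probability at most $2\delta$. ■

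### 3.3. Consequences

**Corollary 3.4** *Let $\nu=n\ln(4/\delta)/\epsilon$. Suppose $(\mathcal H_n)$ admits efficient agents with factor $\rho$ for the tasks listed below. Then it admits efficient KWIK learners with the stated factor.*

*(a) For all toll roads: $r=O(\rho\log\nu)$.*

*(b) For the toll roads with one fixed discount factor $\gamma$: $r=\rho\exp(O_\gamma(\sqrt{\log\nu}))$.*

*(c) For the toll roads with one fixed discount factor, with deterministic agents: $r=160\rho$.*

Together with Theorem 2.3, part (a) shows that toll roads are complete for this learning problem. Efficient agents for them give efficient agents for all normalized tasks, with a logarithmic loss in the factor, and the new agents are instances of KWIK-Rmax. Agents can also be combined. Given agents for two classes, we run the two extracted learners side by side and obtain agents for tasks that call one mechanism from each class.

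For small outcome sets, the reduction also preserves computational efficiency.

**Proposition 3.5** *In Theorem 3.1, suppose that $\mathcal Y$ is finite and that we can sample the agent's action after any given history. Then the learner can be implemented so that round $t$ uses, in expectation, $\mathrm{poly}(B,1/\epsilon,1/\eta,2^{|\mathcal Y|},\log(t/\delta))$ such samples and arithmetic operations. With probability at least $1-5\delta$, it has the same bound, and the same accuracy on all inputs presented.*

Finally, KWIK lower bounds become lower bounds for agents. We use the following standard argument.

**Lemma 3.6** *Let $g_0,\dots,g_N\in\mathcal G$ and $x_1,\dots,x_N\in\mathcal X$. Suppose that, for each $i\ge1$, we have $g_i(x_j)=g_0(x_j)$ for $j<i$ and $\|g_i(x_i)-g_0(x_i)\|>2\Delta$. Then every $(\Delta,1/3)$ KWIK learner for $\mathcal G$ has bound at least $N/2$.*

**Corollary 3.7** *Let $\mathcal H_d$ consist of the mechanisms $x\mapsto\mathrm{Bernoulli}((1+w^\top x)/2)$ on $\{\pm d^{-1/2}\}^d$, with $\|w\|_2\le1$. Efficient agents for all toll roads must have factor $\rho=\Omega(\sqrt d/\log^{3/2}d)$.*

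Amplification by about $\sqrt d$ is known when the agent must search among exponentially many options (Du et al., 2020; Lattimore et al., 2020). In Corollary 3.7 there is no search, since each trip offers a single input.

## 4. What randomization gains

We now show that the factor $\Lambda$ cannot be removed by a better reduction or a different task.

### 4.1. Learning a threshold

Let $\mathcal X=\{1,\dots,N\}$ with $N\ge2$, and let $\mathcal Y\supseteq\{0,1\}$. For $1\le\theta\le N+1$, let $g_\theta(x)$ be the point mass at $\mathbb I\{x\ge\theta\}$, and write $\mathcal T_N$ for the class of these mechanisms. Thresholds are a familiar hard case for adversarial inputs (Foster et al., 2021; Li et al., 2022). By Lemma 3.6, KWIK learning them with accuracy below $1/2$ takes $N/2$ passes.

Let $J(\theta,\theta')$ be the interval of inputs on which $g_\theta$ and $g_{\theta'}$ differ. Our agent keeps a guess $\hat\theta$. Let $\hat V$ and $\hat Q$ be the optimal values of the unperturbed task under $g_{\hat\theta}$, and call $c(s,a)=\hat V(s)-\hat Q(s,a)$ the *cost* of an action.

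A trajectory with costs $c_0,c_1,\dots$ *reaches* $\theta$ at step $j$ if $j$ is the first step that calls an input in $J(\hat\theta,\theta)$, and
$$\sum_{u\le j}\gamma^{u-j}c_u\le2. \tag{4}$$
Run a policy $\pi$ from $s$ in the unperturbed task under $g_{\hat\theta}$, and define
$$Z(s,\pi,\theta)=\sum_{j\ge0}\gamma^j\,\mathbb P(\text{the trajectory reaches }\theta\text{ at step }j).$$

The agent mostly acts greedily, but it occasionally starts an exploratory policy, called a *probe*. It abandons the probe at a rate that keeps the expected remaining cost small at every step. Hiding exploration in an unlikely event is an idea used in incentivized exploration (Mansour et al., 2015), and the continuation probability below is a form of inverse gap weighting (Abe and Long, 1999).

**Algorithm 2** The Probing Agent, with parameters $\omega$ and $m_0$

> **initialize:** The candidates are $1,\dots,N+1$, and $\hat\theta$ is their median. All counters are zero, and there is no probe.
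>
> **act**$(s)$:
> 1. With probability $1-\gamma$, discard any current probe and choose a side of $\hat\theta$ by a fair coin. On that side, find the $\theta\in\{1,\dots,N+1\}$ nearest to $\hat\theta$ such that $Z(s,\pi,\theta)\ge2\omega$ for some policy $\pi$. If there is one, start $\pi$ as the probe.
> 2. If a probe is running and proposes $a$, play $a$ with probability $\omega/(\omega+c(s,a))$. Otherwise discard the probe.
> 3. If no probe remains, play an action of cost zero.
>
> **learn**$(x,y)$, after each call:
> 1. For each candidate $\theta$ with $x\in J(\hat\theta,\theta)$, add $1$ to its counter if $y=\mathbb I\{x\ge\theta\}$, and subtract $1$ otherwise.
> 2. If a counter reaches $m_0$, keep only the candidates strictly on that side of $\hat\theta$. Set $\hat\theta$ to their median, reset the counters and discard any probe.

**Theorem 4.1** *Consider any $(\eta,\ell)$-normalized task with discount factor $\gamma$. Let $K\ge2$, $\Delta\ge0$, $0<\delta\le1/2$ and*
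$$\omega\ge\max\Big\{\ell\Delta+\frac\eta{1-\gamma},\ \frac{10}{\Lambda_\gamma(K)}\Big\}.$$
*For a suitable $m_0$, the Probing Agent is a $(15\omega,\delta,B)$-agent for $(\mathcal G_\Delta(\mathcal T_N),\eta)$, with*
$$B=O\Big(\frac{K\log N}{\omega^2(1-\gamma)^2}\,\log\frac{NK}{(1-\gamma)\delta}\,\log\frac1\delta\Big).$$

For noiseless thresholds and small $\eta$, the tolerance is thus $150/\Lambda_\gamma(K)$, and the number of mistakes is polylogarithmic in $N$. A KWIK learner whose error is smaller than $\Lambda_\gamma(K)/300$ times this tolerance needs $N/2$ passes.

### 4.2. A gap between the competitiveness factors

Theorem 4.1 is efficient only above a certain tolerance. To obtain a class that is efficiently learnable at every tolerance, we let each hypothesis occasionally announce its own identity. A sufficiently large approximation error can erase the announcement.

Fix $0<\gamma_0\le1$. Let $n$ be large enough that $\zeta=10/\Lambda_{\gamma_0}(n)$ is at most $1$, and put $N=2^n$. The outcomes are $0$, $1$ and one tag for each $\theta$. The mechanism $f_\theta(x)$ returns the tag of $\theta$ with probability $\zeta$, and returns $\mathbb I\{x\ge\theta\}$ otherwise. Let $\mathcal H_n=\{f_\theta:1\le\theta\le N+1\}$.

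**Theorem 4.2**

*(a) The sequence $(\mathcal H_n)$ admits efficient agents with factor $75$ for all tasks with discount factor at most $\gamma_0$.*

*(b) For $D=\zeta$ and $r\le\Lambda_{\gamma_0}(n)/40$, every $(rD+1/8,\,1/3)$ KWIK learner for $\mathcal G_D(\mathcal H_n)$ has bound at least $2^{n-1}$.*

With $\gamma_0=1$, agents have a constant factor for all tasks, while efficient KWIK learners need a factor $\Omega(\log n)$ by (2). With a fixed $\gamma_0<1$, they need a factor $\exp(\Omega(\sqrt{\log n}))$. These bounds match Corollary 3.4(a) and (b). By Corollary 3.4(c), efficient deterministic agents obey the same lower bounds up to a constant.

## 5. Discussion

Szita and Szepesvári (2011) left open whether the obstacles to agnostic KWIK learning are also obstacles to agnostic reinforcement learning. For their mistake criterion, and for agents that can use a mechanism in any task, we have shown that they are, up to a loss in the competitiveness factor. When all discount factors are allowed, this loss is logarithmic in the worst case, and only randomized agents can exploit it.

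The converse has three limits. It concerns agents that can handle the toll road, so a particular family of MDPs may still be easier than its model is to KWIK-learn. It needs a positive perturbation of the transitions, however small, so it does not cover agents that rely on exact knowledge of the task. It also needs a bounded number of mistakes, and it makes no claim about regret or about performance from a fixed initial distribution.

The agents in Theorems 2.3 and 4.1 assume exact planning, and we have not bounded their running time. Proposition 3.5 is exponential in the number of outcomes, and we do not know whether that is necessary.

## Appendix A. Proofs

### A.1. Proofs for Section 2

Fix an $(\eta,\ell)$-normalized task, a true MDP $M$, and $\omega\ge\ell\Delta+\eta/(1-\gamma)$.

For a model $\hat g$, define $\hat Q(s,a)=1$ if $(s,a)$ calls an input where $\hat g=\perp$. Otherwise let $\hat Q(s,a)$ be the expectation of $R+\gamma\hat V(s')$ under $\hat g$ and $P$. Let $\hat V(s)=\min\{1,\max_a\hat Q(s,a)\}$. By contraction, these equations have a unique bounded solution.

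Fill in the undefined predictions arbitrarily. The optimal value function of the resulting MDP lies in $[-1,1]$ and is a subsolution of the equations above. Hence $-1\le\hat V\le1$. For a model that never passes, $\hat V$ and $\hat Q$ are its ordinary optimal values. In general we define the cost as $c(s,a)=\max\{0,\hat V(s)-\hat Q(s,a)\}$.

Suppose $(s,a)$ makes no call, or calls an input where $\hat g$ is $\Delta$-accurate. Since $R+\gamma\hat V\in[-2,2]$,
$$\big|\mathbb E_M[R+\gamma\hat V(s')\mid s,a]-\hat Q(s,a)\big|\le e(s,a):=4\big(\Delta\,\mathbb I\{(s,a)\text{ makes a call}\}+\eta\big). \tag{5}$$
Under any policy, the expected discounted sum of $e$ is at most $4\omega$.

**Lemma A.1** *If all predictions of $\hat g$ are $\Delta$-accurate, then $V^*\le\hat V+4\omega$.*

**Proof** Let $\phi=\max\{0,V^*-\hat V\}$, and let $a$ be optimal at $s$ in $M$. If $\phi(s)>0$, then $\hat Q(s,a)\le\hat V(s)<1$, so (5) applies. It follows that $\phi(s)\le e(s,a)+\gamma\mathbb E_M[\phi(s')\mid s,a]$. This also holds when $\phi(s)=0$. Iterating proves the claim. ■

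Now consider an agent that holds a model at each time. For each model, fix a set of inputs outside of which it is defined and $\Delta$-accurate. A step is *eventful* if it calls an input in the current set, or if the model is updated after it. Let $T_t$ be the first eventful step at or after $t$, and put
$$p_t=\mathbb E[\gamma^{T_t-t}\mid\mathcal F_t],\qquad\text{with }\gamma^\infty=0 .$$
Let $\hat V_t$ belong to the model held at time $t$, and let $c_t$ be the cost of the action played then.

**Lemma A.2** $\ V_t^{\mathcal A}\ge\mathbb E\big[\hat V_t(s_t)-\sum_{j\ge0}\gamma^jc_{t+j}\mid\mathcal F_t\big]-4\omega-5p_t$.

**Proof** Condition also on the agent's internal state at time $t$, and write $T=T_t$. By telescoping,
$$\sum_{u=t}^{T}\gamma^{u-t}R_u+\gamma^{T+1-t}\hat V_t(s_{T+1})=\hat V_t(s_t)+\sum_{u=t}^T\gamma^{u-t}\big(R_u+\gamma\hat V_t(s_{u+1})-\hat V_t(s_u)\big).$$
The event $u\le T$ is determined before step $u$. Given the past and $a_u$, the last bracket has mean at least $-c_u-e(s_u,a_u)$ when (5) applies. Otherwise $u=T$, and the bracket is at least $-3$. The agent's expected return from time $T+1$ is at least $-1\ge\hat V_t(s_{T+1})-2$. Taking expectations, and then averaging over the internal state, gives the claim. ■

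The next lemma plays the role of Lemma 5.3 of Szita and Szepesvári (2011).

**Lemma A.3** *Let $\beta>0$ and $m\ge1$. Let $G$ be an event with $\mathbb P(G^c)\le\beta\delta/4$ on which at most $m$ steps are eventful. With probability at least $1-\delta$, we have $\mathbb P(G^c|\mathcal F_t)\le\beta/2$ for all $t$, and the number of $t$ with $p_t\ge\beta$ is at most*
$$\Big\lceil\frac{4m}{\beta(1-\gamma)}\Big\rceil\Big\lceil\log_2\frac2\delta\Big\rceil .$$

**Proof** By Doob's maximal inequality, the first assertion fails with probability at most $\delta/2$. Let
$$q_t=\mathbb E\Big[\mathbb I_G\sum_{u\ge t}\gamma^{u-t}\,\mathbb I\{u\text{ is eventful}\}\,\Big|\,\mathcal F_t\Big].$$
Since $p_t\le q_t+\mathbb P(G^c|\mathcal F_t)$, it suffices to count the times with $q_t\ge\beta/2$.

For every stopping time $\tau$, we have $\mathbb E[\sum_{t\ge\tau}q_t\mid\mathcal F_\tau]\le m/(1-\gamma)$. By Markov's inequality, the conditional probability of $\lceil4m/(\beta(1-\gamma))\rceil$ such times from $\tau$ onward is at most $1/2$. Applying this after each group of that many times shows that $j$ groups occur with probability at most $2^{-j}$. Take $j=\lceil\log_2(2/\delta)\rceil$. ■

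**Proof of Theorem 2.3** The agent maximizes $\hat Q$ for the learner's current model and presents every called input to the learner. All its costs are zero.

For each model, take the set of inputs where it is undefined or not $\Delta$-accurate. Let $G$ be the learner's success event. On $G$, the eventful steps are exactly the passes. Lemmas A.1 and A.2 give
$$V^*(s_t)-V_t^{\mathcal A}\le8\omega+5p_t+2\,\mathbb P(G^c|\mathcal F_t).$$
Apply Lemma A.3 with $\beta=\epsilon/6$. ■

### A.2. Proofs for Section 3

**Proof of (2) and (3)** The inequality $e^z\ge ez$ gives $kK^{1/k}\ge e\ln K$, and $k=1$ gives $\Lambda\le K$.

For the second line of (2), take $k=\lceil\ln K\rceil$. Then $K^{1/k}\le e$ and $\gamma^{k-1}\ge1/2$.

For the third line, the logarithm of each term in (1) is at least $\sqrt{2\ln K\ln(1/\gamma)}-\frac12\ln(1/\gamma)$. The choice $k=\lceil\sqrt{2\ln K/\ln(1/\gamma)}\,\rceil$ matches this to first order.

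The two identities in (3) follow by substitution. The inequality is trivial for $k=1$. For $k>1$, comparing the terms $k$ and $k-1$ in (1) gives $\gamma^{-1/2}\le K^{1/(k(k-1))}$. Hence $\gamma^{-(k-1)}\le K^{1/k}\gamma^{-(k-1)/2}\le\Lambda$. ■

**Proof of Corollary 3.4** We choose $K$ below. In case (a) take $\gamma=1-1/(2\lceil\ln K\rceil)$, and otherwise use the given $\gamma$. With $\Lambda=\Lambda_\gamma(K)$, set
$$\epsilon_0=\frac{\epsilon}{80\Lambda},\qquad\eta=\frac{(1-\gamma)\epsilon_0}{\rho},\qquad\epsilon'=2\rho D+2\epsilon_0 .$$
Our target accuracy is $40\Lambda\epsilon'=80\rho\Lambda D+\epsilon$. If this exceeds $1$, any fixed prediction achieves it. Otherwise the toll road with parameters $(\gamma,K,\epsilon')$ is $(\eta,2)$-normalized. By assumption it has an $(\epsilon',\delta/4,B)$-agent with $B\le(\nu\Lambda/(1-\gamma))^a$, for a constant $a$.

In cases (a) and (b), (2) gives $\Lambda/(1-\gamma)=K^{o(1)}$. So there is a constant $K_0$ such that $32(\Lambda/(1-\gamma))^a\le\sqrt K$ for all $K\ge K_0$. Taking $K=\max\{K_0,\nu^{2a}\}$ ensures $16(B+1)\le K$. In case (c) take $K=2$, so that $\Lambda\le2$.

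Theorem 3.1 now gives an efficient learner with factor $80\rho\Lambda$, and (2) gives the stated bounds. ■

**Proof of Proposition 3.5** The proof of Theorem 3.1 used only that refused offers have $\sigma\le1/4$ and that the other offers have $\sigma\ge1/8$.

In round $t$, at most $2^{|\mathcal Y|}(1+1/\epsilon)$ offers concern the current input. For each, simulate $O(|\mathcal Y|+\log(t/(\epsilon\delta)))$ independent sessions, and declare the offer refused if at most $3/16$ of them are completed. These simulations stop at the final **go**, so they need no outcomes. Each has expected length at most $(B+1)(k+1/\eta)$, and $k\le\Lambda\le1/\epsilon$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all declarations in all rounds have the two required properties. On this event the learner coincides with one whose invalid declarations are corrected, and the proof of Theorem 3.1 applies to that learner. The diameter of $C$, a member of $C$ and the two offers are found by maximizing and minimizing each $p(E)$ by linear programming. ■

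**Proof of Lemma 3.6** Present $x_1,\dots,x_N$ in order. Let $A_i$ be the event that the learner answers $x_i$ with a prediction within $\Delta$ of $g_0(x_i)$. It has the same probability under $g_0$ and $g_i$, and under $g_i$ it is a failure. So its probability under $g_0$ is at most $1/3$.

If the bound is $m$, then under $g_0$ at least $N-m$ of these events occur with probability at least $2/3$. Thus $\frac23(N-m)\le\frac13N$. ■

**Proof of Corollary 3.7** Corollary 3.4(a), with $\epsilon=1/16$ and $\delta=1/3$, gives learners with factor $r=O(\rho\log d)$ and bound $\mathrm{poly}(d)$ for every $D$. Take $D=1/(8r)$.

By Hoeffding's inequality and a union bound, there are $N=\lfloor\exp(dD^2)\rfloor$ inputs with $|x_i^\top x_j|\le2D$ for $i\ne j$. Let $g_0$ be $\mathrm{Bernoulli}(1/2)$ everywhere. Let $g_i$ be the hypothesis with $w=x_i$, changed to $\mathrm{Bernoulli}(1/2)$ at each $x_j$ with $j\neq i$.

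These mechanisms lie in $\mathcal G_D(\mathcal H_d)$, and $\|g_i(x_i)-g_0(x_i)\|=1/2>2(rD+\epsilon)$. Lemma 3.6 gives $N\le\mathrm{poly}(d)$. Hence $r=\Omega(\sqrt{d/\log d})$. ■

### A.3. Proofs for Section 4

The following lemma shows that the tolls of Section 3.1 are, up to constants, the worst obstacle a probe can meet.

**Lemma A.4** *If $u_0,\dots,u_j\ge0$ and $\sum_i\gamma^{-i}u_i\le\Lambda_\gamma(K)/5$, then $\prod_i(1+u_i)\le2K$.*

**Proof** Scan the indices in increasing order, closing a block as soon as its product reaches $2$. Suppose blocks $0,\dots,k-1$ are closed, with products $P_l$ and sums $U_l$. The remaining product is below $2$, so we may assume $k\ge1$.

We have $U_l\ge\ln2$, and so $P_l\le2(1+U_l)\le5U_l$. Every index in block $l$ is at least $l$. By the inequality of arithmetic and geometric means,
$$k\Big(\prod_lP_l\Big)^{1/k}\gamma^{-(k-1)/2}\le\sum_l\gamma^{-l}P_l\le\Lambda_\gamma(K)\le kK^{1/k}\gamma^{-(k-1)/2}.$$
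Thus $\prod_lP_l\le K$. ■

**Proof of Theorem 4.1** Values lie in $[-1,1]$, so there are no $15\omega$-mistakes unless $\omega<2/15$. Assume this, so that also $\Delta<1/4$. Let $g$ be within $\Delta$ of $g_{\theta^*}$. The model $g_{\hat\theta}$ is $\Delta$-accurate outside $J^*=J(\hat\theta,\theta^*)$, and we use this set to define eventful steps. Put
$$\beta=\frac{(1-\gamma)\omega^2}{4K}.$$

*Step 1: few steps are eventful.* Each change of $\hat\theta$ at least halves the set of candidates. So there are at most $L=1+\log_2(N+1)$ phases with a fixed guess. Consider a phase in which $\theta^*$ is a candidate.

Suppose $\theta$ lies on a side of $\hat\theta$ that does not contain $\theta^*$. Then $J(\hat\theta,\theta)$ is disjoint from $J^*$, and each update increases its counter $W$ with probability at most $1/4$. Hence $3^W$ is a supermartingale, and $W$ reaches $m_0$ with probability at most $3^{-m_0}$.

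If $\theta^*\neq\hat\theta$, each call in $J^*$ increases the counter of $\theta^*$ with probability at least $3/4$. By the Hoeffding–Azuma inequality, the phase survives $4m_0$ such calls with probability at most $e^{-m_0/8}$.

Take $m_0=\lceil8\ln(4(N+1)L/(\beta\delta))\rceil$. Except with probability $\beta\delta/4$, the candidate $\theta^*$ is never removed and at most $m=L(4m_0+1)$ steps are eventful.

*Step 2: probes are cheap.* Given the past and the agent's internal state, the expected remaining cost of a probe is at most $\omega$. This follows by induction on the number of further steps counted, since an action of cost $c$ is played with probability $\omega/(\omega+c)$ and
$$\frac{\omega}{\omega+c}\,(c+\omega)=\omega .$$
At most one probe is running at time $t$, and the expected discounted number of new probes is at most $\sum_j\gamma^j(1-\gamma)=1$. Lemma A.2 therefore gives
$$V_t^{\mathcal A}\ge\hat V_t(s_t)-6\omega-5p_t. \tag{6}$$
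Here we used that $\hat\theta$ is a function of the history.

*Step 3: an underestimate makes $\theta^*$ reachable.* Let $V^\circ$, $Q^\circ$ and $\pi^\circ$ be optimal for the unperturbed task under $g_{\theta^*}$, and let $\phi=V^\circ-\hat V$. Run $\pi^\circ$ from $s$ in the unperturbed task under $g_{\hat\theta}$. Let $T$ be the first step that calls an input in $J^*$ or violates (4).

At every step, $\phi(s_u)=(Q^\circ-\hat Q)(s_u,a_u)-c_u$. Before $T$ the two mechanisms give the same law for the step, so $(Q^\circ-\hat Q)(s_u,a_u)=\gamma\mathbb E[\phi(s_{u+1})\mid s_u,a_u]$. Since $Q^\circ-\hat Q\le2$,
$$\phi(s)\le\mathbb E\Big[2\gamma^T-\sum_{u\le T}\gamma^uc_u\Big]\le2Z(s,\pi^\circ,\theta^*).$$
The last inequality holds because the bracket is nonpositive when (4) is violated or $T=\infty$. By Lemma A.1, $V^*\le V^\circ+4\omega$. Consequently,
$$V^*(s)>\hat V(s)+8\omega\quad\Longrightarrow\quad Z(s,\pi^\circ,\theta^*)\ge2\omega. \tag{7}$$

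*Step 4: reachability makes an eventful step likely.* Suppose $Z(s_t,\pi^\circ,\theta^*)\ge2\omega$. With probability $(1-\gamma)/2$, the agent looks for a new probe at time $t$ on the side of $\theta^*$. It then selects a policy $\pi$ and a threshold $\theta$ with $J(\hat\theta,\theta)\subseteq J^*$. The left side of (4) is nondecreasing in $j$, so a trajectory that reaches $\theta$ reaches $\theta^*$ no later. Hence $Z(s_t,\pi,\theta^*)\ge2\omega$.

Couple the runs of $\pi$ in the model and in the true MDP until the first call in $J^*$. At each earlier step they separate with probability at most $\Delta\,\mathbb I\{\text{call}\}+\eta$, and a separation at step $u$ loses at most $\gamma^u$. For the true run, let $X=\gamma^j$ if it reaches $\theta^*$ at step $j$, and let $X=0$ if it never does. Then $\mathbb EX\ge2\omega-\omega=\omega$.

The agent follows this true run until the probe is replaced, the probe is abandoned, or an eventful step occurs. Condition on a run that reaches $\theta^*$ at step $j$. The agent's coins cause neither replacement nor abandonment through that step with probability
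$$\gamma^j\prod_{u\le j}(1+c_u/\omega)^{-1}\ge\frac{\gamma^j}{2K}.$$
This is Lemma A.4 with $u_i=c_{j-i}/\omega$, which applies by (4) and $2/\omega\le\Lambda_\gamma(K)/5$. When the coins fall this way, $T_t-t\le j$. Therefore
$$p_t\ge\frac{1-\gamma}{2}\cdot\frac{\mathbb EX^2}{2K}\ge\beta .$$

*Conclusion.* If $p_t<\beta$, then Step 4 and (7) give $V^*(s_t)\le\hat V_t(s_t)+8\omega$. By (6),
$$V^*(s_t)-V_t^{\mathcal A}\le14\omega+5\beta\le15\omega .$$
Lemma A.3 and Step 1 bound the number of other steps. Since $1/\omega\le K$, that bound has the stated order. ■

**Proof of Theorem 4.2** (a) Let $g$ be within $D$ of $f_{\theta^*}$. Note that $1/\zeta\le n$ by (2).

Suppose first that $D\le\zeta/4$. Every call returns the tag of $\theta^*$ with probability at least $3\zeta/4$, and some other tag with probability at most $\zeta/4$. Consider the learner that passes on its first $\lceil8\zeta^{-2}\ln(1/\delta')\rceil$ inputs and then predicts with the hypothesis whose tag was most frequent. Apply the Hoeffding–Azuma inequality to the number of correct tags minus the number of incorrect ones. It shows that this is a $(D,\delta')$ KWIK learner. Theorem 2.3 then gives an efficient agent with factor $8$.

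Now suppose $D>\zeta/4$. Then $g$ is within $\Delta=D+\zeta\le5D$ of $g_{\theta^*}$. Let $\omega=\ell\Delta+\eta/(1-\gamma)$. Since $\gamma\le\gamma_0$, we have $\omega\ge\zeta\ge10/\Lambda_\gamma(n)$. Theorem 4.1 with $K=n$ and $N=2^n$ gives a polynomial number of $15\omega$-mistakes, and
$$15\omega\le75\Big(\ell D+\frac{\eta}{1-\gamma}\Big).$$

(b) For $D=\zeta$ we have $\mathcal T_N\subseteq\mathcal G_D(\mathcal H_n)$, and the required accuracy is at most $3/8$. Apply Lemma 3.6 with $x_i=i$, using $g_{N+1}$ as the reference mechanism and $g_1,\dots,g_N$ as the alternatives. ■
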